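\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbf P}
\newcommand{\bv}{\mathbf v}
\newcommand{\Ack}{\operatorname{Ack}}
\newcommand{\dist}{\operatorname{dist}}

\title{Identifiability without quadratic growth: Ackermann-slow parameter estimation for stable polynomial systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A PAC bound on the prediction error of a stable dynamical system gives a bound on the parameter error when the true error grows quadratically around its minimizer. Quadratic growth implies identifiability and persistence of excitation, and it is natural to ask what these two classical conditions give on their own. In this paper we answer this question for contractive polynomial systems with $n$ states and one unknown parameter. The optimal estimation rate is always $N^{-1/(2K)}$ for an integer $K$, and for linear and bilinear systems $K=O(n)$. For quadratic systems with a binary input, however, the largest $K$ grows like the Ackermann function of $n$, whatever the estimator and the input design. The same holds for every set of at most $cn^3$ input levels, while for almost every set of $Cn^3$ levels the largest $K$ is only $2^{\Theta(n)}$. For systems of degree $D$ the transition occurs at $\Theta(n^{D+1})$ levels.
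\end{abstract}

\section{Introduction}

Prediction error minimization (PEM) is consistent when the model is identifiable and the input is persistently exciting. For control design one also wants to know how much data a given accuracy requires. Petreczky, Leth, Luk\'acs and Dar\'oczy \cite{PLLD} approach this question through PAC bounds. For a class $\mathcal{SI}$ of incrementally stable nonlinear systems they bound the excess prediction error of PEM by $O(\ln N/\sqrt N)$. They deduce a parameter error of order $\sqrt{\ln N}/N^{1/4}$.

The deduction uses quadratic growth of the true error \cite[Assumption 5.1]{PLLD}, which, as they note, implies identifiability and persistence of excitation. For linear and bilinear systems they avoid this assumption by measuring the error in an $H_2$ distance. Two improvements therefore suggest themselves. One could try to replace quadratic growth by identifiability and persistence of excitation. One could also try to carry the input-output bounds from bilinear systems over to quadratic ones. We determine how far either is possible.

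\textbf{Contribution.}
We consider contractive systems of order $n$ whose equations are polynomials of fixed degree $D\ge2$ in the state, the input and a scalar parameter. If such a system is identifiable from the input levels in use, then the optimal local rate is $N^{-1/(2K)}$ for an integer $K$, and PEM attains it. Our main result locates the largest possible $K$.
\begin{center}
\begin{tabular}{lll}
\toprule
Systems & Input levels & Largest $K$\\
\midrule
affine in the state & any & at most $D(3n+1)$\\
degree $D$ & any $2$ to $cn^{D+1}$ levels & between $\Ack(\lfloor cn\rfloor)$ and $\Ack(2Dn+4)$\\
degree $D$ & almost any $Cn^{D+1}$ levels & between $D^{n-1}$ and $D^{3n+1}$\\
\bottomrule
\end{tabular}
\end{center}
The slow models contract by a factor $1/2$ per step, and their PAC constant in \cite{PLLD} does not depend on $n$. They remain slow when the error is measured by input-output behavior. Yet each of them is identified at rate $N^{-1/2}$ once two suitable input levels are added.

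Binary inputs are the natural test case. They are common in practice, and they are the only inputs to which the bilinear bound of \cite{PLLD} applies (Remark~\ref{rem:binary}). The construction is given in Section~\ref{sec:slow}, and the other proofs are in the appendix.

\textbf{Related work.}
Optimal finite-sample rates for PEM are known under a quadratic identifiability condition \cite{SZP}, whose relaxation is left open there. Linearly parametrized analytic systems with observed state are identified at rate $N^{-1/2}$, under an assumption that excludes discrete inputs \cite{MGDL}. The closest statistical lower bound is that of Tsiamis and Pappas \cite{TP}, who show that linear systems can require a number of samples exponential in $n$. Rates of the form $N^{-1/(2K)}$ are familiar from i.i.d. models with singular information \cite{RCBR}, and Theorem~\ref{thm:rate} is a routine counterpart for our setting. For Volterra filters of degree $D$, it is classical that $D+1$ input levels suffice \cite{NV}.

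The closest mathematical result is the Ackermann-completeness of the zeroness problem for polynomial automata, due to Benedikt, Duff, Sharad and Worrell \cite{BDSW}. We borrow their device of a multiplicative register that vanishes after an illegal step. Their automata need not be stable, start from a chosen state, and have no unknown parameter. Our system has to be a contraction, work in steady state, and be globally identifiable, so we give a direct construction. It also uses the Paterson--Stockmeyer method of polynomial evaluation \cite{PS}. Our upper bounds adapt chains of varieties from \cite{Sontag79,NY} and generic test sets from \cite{HS,Sontag02}. To our knowledge, neither the Ackermannian estimation exponent nor the threshold in the number of input levels has appeared before.

\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\operatorname{ord}_{\theta_0}$ for the order of vanishing at $\theta_0$. The $p$-fold iterate of $F$ is $F^{(p)}$. For positive integers, put
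\[
F_1(x)=2x,\qquad F_{j+1}(x)=F_j^{(x)}(1),\qquad \Ack(k)=F_k(k).
\]
Thus $F_2(x)=2^x$, and $F_3(x)$ is a tower of $x$ twos. The value $F_j(x)$ is nondecreasing in both $j$ and $x$, and
\begin{equation}\label{eq:F}
F_j(1)=2,\qquad F_{j+1}(x+1)=F_j(F_{j+1}(x)),\qquad F_j^{(p)}(x)\le F_{j+1}(x+p).
\end{equation}
The last inequality follows from $x\le F_{j+1}(x)$.

\section{Problem Formulation}

Let $\Theta=[-1,1]$. We consider predictors with a scalar input $u(t)\in[-1,1]$,
\begin{equation}\label{eq:sys}
s(t+1)=f(s(t),u(t),\theta),\qquad \hat y(t)=g(s(t),u(t),\theta),\qquad \theta\in\Theta.
\end{equation}
We denote by $\hat y_\theta(t\mid0)$ the output from $s(0)=0$, and by $\hat y_\theta(t)$ the steady-state output. The maps $f,g$ are known. The data are $\{u(t),y(t)\}_{t=0}^{N-1}$, where
\[
y(t)=\hat y_{\theta_*}(t)+e(t)
\]
for an unknown $\theta_*\in\Theta$ and a noise $e$. The true and empirical errors are
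\[
\mathcal L(\theta)=\E\big(y(t)-\hat y_\theta(t)\big)^2,\qquad
\hat{\mathcal L}_N(\theta)=\frac1N\sum_{t=0}^{N-1}\big(y(t)-\hat y_\theta(t\mid0)\big)^2 .
\]
The PEM estimate $\hat\theta_N$ is any measurable minimizer of $\hat{\mathcal L}_N$ over $\Theta$. The parameter bound of \cite[Corollary 5.1]{PLLD} assumes that, for some $m_\Theta>0$,
\begin{equation}\label{eq:QG}
\mathcal L(\theta)-\mathcal L(\theta_*)\ge m_\Theta|\theta-\theta_*|^2\qquad\text{for all }\theta\in\Theta.
\end{equation}
We ask which rate survives if the left-hand side is only known to be positive for $\theta\ne\theta_*$.

\section{Class of Dynamical Systems}

For arbitrary Lipschitz maps the question is degenerate, since a reparametrization can make any rate slow. We exclude this by fixing a degree $D\ge2$ throughout.

\begin{Definition}[Stable polynomial model]\label{def:model}
A \emph{model of order $n$} consists of a system \eqref{eq:sys} and a compact convex set $\mathbb S\subset\R^n$ containing $0$, such that:
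\begin{enumerate}
\item $f$ and $g$ are polynomials of total degree at most $D$ in $(s,u,\theta)$, with $f(0,0,\theta)=0$ and $g(0,0,\theta)=0$;
\item $f$ maps $\mathbb S\times[-1,1]\times\Theta$ into $\mathbb S$, and $\|\partial_sf\|\le\tau$ on this set for some $\tau<1$.
\end{enumerate}
The model is \emph{normalized} if, in addition, $\tau=1/2$, $\|\partial_{(u,\theta)}f\|\le1$ on this set, $\mathbb S$ lies in the unit ball, and $g=s_n$.
\end{Definition}

By convexity, $f(\cdot,u,\theta)$ is a $\tau$-contraction of $\mathbb S$. Hence a model is of class $\mathcal{SI}$ with input $(u,\theta)$, in the sense of \cite[Definition 3.1]{PLLD}. For an input past $\bv=(v(t))_{t\le0}$ with values in $[-1,1]$, let $Y_\theta(\bv)$ be the steady-state output at time $0$.

\begin{lemma}[Analyticity and fading memory]\label{lem:analytic}
For every model there are $\epsilon>0$, $B<\infty$ and $\tau'<1$ with the following properties. The steady state and $Y_\theta(\bv)$ extend holomorphically to $\mathcal O=\{\theta\in\CC:\dist(\theta,\Theta)<\epsilon\}$. On $\mathcal O$ we have $|Y_\theta(\bv)|\le B$, and $|Y_\theta(\bv)-Y_\theta(\bv')|\le B(\tau')^j$ whenever $\bv$ and $\bv'$ agree in their last $j$ entries.
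\end{lemma}

Our examples are \emph{cascades}, that is, lists of scalar \emph{cells}
\begin{equation}\label{eq:cascade}
x_i(t+1)=a_i\,x_i(t)+h_i,\qquad i=1,\dots,n.
\end{equation}
Here $a_i$ is affine and $h_i$ has degree at most $D$ in $(x_1(t),\dots,x_{i-1}(t),u(t),\theta)$, and $h_i=0$ when $x=0$ and $u=0$. We also require radii $R_i>0$ such that $|a_i|\le1/4$ and $|h_i|\le R_i/2$ whenever $|u|,|\theta|\le1$ and $|x_j|\le R_j$ for all $j<i$. The bound on $h_i$ can always be met by taking $R_i$ large.

\begin{lemma}[Cascades are models]\label{lem:cascade}
For all sufficiently small $\eta>0$, a cascade written in the coordinates $s_i=\eta^ix_i$, with output $s_n$, is a normalized model.
\end{lemma}

\section{Assumptions on Data and Predictors}

\begin{Assumption}[Data]\label{as:data}
The input is i.i.d., and the support $U\subseteq[-1,1]$ of its law has at least two points, called \emph{levels}. The noise is i.i.d., independent of the input, centered, and bounded by $1$.
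\end{Assumption}

Under this assumption every model satisfies \cite[Assumptions 4.1--4.4]{PLLD}, with $(u,e)$ driving the data generator. For normalized models, all constants in \cite[Theorem 5.1]{PLLD} are bounded by absolute constants.

\begin{Assumption}[$U$-identifiability]\label{as:ident}
For all $\theta\ne\theta'$ in $\Theta$ there is a $U$-valued past $\bv$ with $Y_\theta(\bv)\ne Y_{\theta'}(\bv)$.
\end{Assumption}

By Lemma~\ref{lem:analytic}, $Y_\theta$ is continuous in the product topology. The assumption therefore says that distinct parameters do not have almost surely equal responses to $u$. This is identifiability together with persistence of excitation, in the sense used in \cite[Section 5]{PLLD}.

\begin{Definition}[Index]
The \emph{index} of a $U$-identifiable model at $\theta_0\in\Theta$ is
\[
K=\min_{\bv\ U\text{-valued}}\operatorname{ord}_{\theta_0}\big(\theta\mapsto Y_\theta(\bv)-Y_{\theta_0}(\bv)\big).
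\]
We denote by $\kappa(n,U)$ the supremum of $K$ over all $\theta_0$ and all $U$-identifiable models of order at most $n$.
\end{Definition}

The index is finite by analyticity. For statistical lower bounds we use \emph{cosine noise}, which has density $\cos^2(\pi x/2)$ on $[-1,1]$. These bounds allow any \emph{$U$-valued experiment}. In such an experiment all inputs lie in $U$, those before time $0$ are known and do not depend on $\theta_*$, and each later input may depend on past data and on independent randomization.

\begin{lemma}[Two-point bound]\label{lem:twopoint}
Suppose that the noise is cosine noise and that $|Y_{\theta_0}(\bv)-Y_{\theta_1}(\bv)|\le(40N)^{-1/2}$ for all $U$-valued $\bv$. Then for every $U$-valued experiment and every estimator $\tilde\theta_N$, there is $\theta_*\in\{\theta_0,\theta_1\}$ with
\[
\bP\big(|\tilde\theta_N-\theta_*|\ge|\theta_1-\theta_0|/2\big)\ge1/3.
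\]
\end{lemma}

\section{Main result}

We first record that the index determines the estimation rate.

\begin{Theorem}[Rate]\label{thm:rate}
Let Assumptions \ref{as:data} and \ref{as:ident} hold, and let $K$ be the index at $\theta_0$. There are $c,C>0$, depending on the model, the input law and $\theta_0$, such that:
\begin{enumerate}
\item If $\theta_*=\theta_0$, then $c|\theta-\theta_*|^{2K}\le\mathcal L(\theta)-\mathcal L(\theta_*)\le C|\theta-\theta_*|^{2K}$ on $\Theta$.
\item If $|\theta_*-\theta_0|\le N^{-1/(2K)}$, then for all $\delta\in(0,1)$,
\[
\bP\Big(|\hat\theta_N-\theta_*|\le C\big(\ln(2/\delta)/N\big)^{1/(2K)}\Big)\ge1-\delta .
\]
\item With cosine noise, for every $U$-valued experiment and every estimator $\tilde\theta_N$ there is $\theta_*$ with $|\theta_*-\theta_0|\le N^{-1/(2K)}$ and
\[
\bP\big(|\tilde\theta_N-\theta_*|\ge cN^{-1/(2K)}\big)\ge1/3.
\]
\end{enumerate}
\end{Theorem}

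Quadratic growth \eqref{eq:QG} is thus exactly the case $K=1$. The cost of dropping it is measured by $\kappa(n,U)$.

\begin{Theorem}[Largest index]\label{thm:main}
There is $c>0$, depending only on $D$, such that the following holds for all $n\ge1/c$ and all compact $U\subseteq[-1,1]$ with $|U|\ge2$.
\begin{enumerate}
\item In all cases, $D^{n-1}\le\kappa(n,U)\le\Ack(2Dn+4)$.
\item If $|U|\le cn^{D+1}$, then $\kappa(n,U)\ge\Ack(\lfloor cn\rfloor)$.
\item We have $\kappa(n,U)\le D^{3n+1}$ if $|U|>D^{2n+1}$, and also if $U$ contains
\[
\Lambda_n=(n+1)\Big(\binom{n+D+2}{D}+3\Big)=O(n^{D+1})
\]
numbers that are algebraically independent over $\mathbb Q$.
\end{enumerate}
\end{Theorem}

Lebesgue-almost every choice of $\Lambda_n$ levels is algebraically independent, and one such choice serves all models of order $n$ at once. For quadratic systems, $\Lambda_n\le(n+3)^3/2$. Part 2 comes from the following example.

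\begin{Theorem}[Slow models]\label{thm:slow}
There is a constant $C_D\ge1$ with the following property. For every $k\ge2$ and every $U\subset[-1,1]$ with $2\le|U|\le k^{D+1}-2$, there is a normalized model of order at most $C_Dk$ such that:
\begin{enumerate}
\item The model is $U$-identifiable, and its index at $0$ is $K\ge2\Ack(k)+3$.
\item $|Y_\theta(\bv)|\le|\theta|^K$ for all $\theta\in\Theta$ and all $U$-valued $\bv$.
\item For every $v\in[-1,1]\setminus(U\cup\{0\})$ there are a $\{0,v\}$-valued past $\bv$ and a number $\alpha\neq0$ with $Y_\theta(\bv)=\alpha\theta$ for all $\theta\in\Theta$.
\end{enumerate}
\end{Theorem}

Applying Lemma~\ref{lem:twopoint} with $\theta_0=0$ and $\theta_1=(40N)^{-1/(2K)}$ gives a bound without hidden constants.

\begin{corollary}[Sample size]
Consider the model of Theorem~\ref{thm:slow} with cosine noise. For every $U$-valued experiment and every estimator, there is $\theta_*$ with
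\[
\bP\Big(|\tilde\theta_N-\theta_*|\ge\tfrac12(40N)^{-1/(2K)}\Big)\ge\tfrac13.
\]
This lower bound on the error is at least $1/4$ for all $N\le4^{\Ack(k)}$.
\end{corollary}

\begin{Remark}[Input-output distances]
Part 3 of Theorem~\ref{thm:slow} shows that the slow rate is not caused by a poor choice of parameter. The responses of two models to a single input pulse differ by a fixed multiple of $|\theta-\theta'|$. The same lower bound on the rate therefore holds in every input-output norm that controls pulse responses, such as $\sup_\bv|Y_\theta(\bv)-Y_{\theta'}(\bv)|$ over all $[-1,1]$-valued pasts.

Part 3 also shows that the index is $1$ at every parameter as soon as the levels include $0$ and $v$. For $U=\{0,1\}$, adding any third level restores \eqref{eq:QG} and the rate $N^{-1/2}$ for this model.
\end{Remark}

Linear and bilinear systems cannot behave in this way.

\begin{lemma}[Models affine in the state]\label{lem:affine}
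If $f$ and $g$ are affine in $s$, then every index of a $U$-identifiable model of order $n$ is at most $D(3n+1)$.
\end{lemma}

\begin{Remark}[Binary inputs]\label{rem:binary}
The bilinear bound \cite[Corollary 6.2]{PLLD} assumes $|u|\le1$ and a positive lower bound $m_{\mathbf y}$ on the Gram matrices of its regressors. In the scalar case these regressors include $y(t-j)u(t-j)\cdots u(t-1)$, whose second moment is $(\E u^2)^j\,\E y^2$. So $m_{\mathbf y}>0$ forces $u=\pm1$ almost surely. That bound thus concerns an input for which the quadratic case is Ackermannian.
\end{Remark}

\section{Construction of the slow models}\label{sec:slow}

The model monitors a property of its input and gains a factor $\theta^2$ at each step while the property holds. It responds only if the property has held during $k+5$ occurrences of a certain pattern. We choose the property so that this is possible but takes Ackermannian time.

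\subsection{Clean intervals}

Let $b:\mathbb Z\to\{0,1\}$. For $0\le j\le k$, call $t$ a \emph{$j$-mark} if $b(t)=b(t-j)=1$. Call $t$ \emph{clean} if the following holds for each $j=1,\dots,k$. There are at least two $j$-marks at times $\le t$, and if $t''<t'$ are the last two, then the number of $(j-1)$-marks strictly between $t''$ and $t'$ differs from $t-t'$.

An interval is clean if all its points are. The \emph{span} of a finite set of times is its largest element minus its smallest.

\begin{lemma}\label{lem:clean}
\textup{(a)} For $1\le j\le k$ and $x\ge1$, any $x+5$ $j$-marks in a clean interval have span at least $F_j(x)+5$.

\textup{(b)} For some $b$, all negative times are clean and infinitely many of them are $k$-marks.
\end{lemma}

\begin{proof}
(a) We may take the marks to be consecutive $j$-marks. Let $g_1,g_2,\dots$ be the lengths of the gaps between them, numbered from the latest to the earliest. Let $t'$ be the mark at which gap $i+1$ ends and gap $i$ begins. For $t'\le t<t'+g_i$, the difference $t-t'$ takes all the values $0,\dots,g_i-1$. These times are clean, so
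\begin{equation}\label{eq:gap}
\text{the interior of gap $i+1$ contains at least $g_i$ $(j-1)$-marks.}
\end{equation}
In particular $g_{i+1}>g_i$, and so $g_i\ge i$. Thus, for every $j\ge1$, any $m$ $j$-marks in a clean interval have span at least $m(m-1)/2$. This proves the case $j=1$, because $(x+5)(x+4)/2\ge2x+5$.

Let $j\ge2$ and assume the claim for $j-1$. By \eqref{eq:gap} and the quadratic bound for $(j-1)$-marks, $g_{i+1}\ge g_i(g_i-1)/2+2$. From $g_3\ge3$ we get $g_4\ge5$ and $g_5\ge12\ge F_j(1)+5$. If $g_{i+4}\ge F_j(i)+5$ and $i<x$, then \eqref{eq:gap} and the claim for $j-1$ give
\[
g_{i+5}\ge F_{j-1}(F_j(i))+5=F_j(i+1)+5.
\]
Hence $g_{x+4}\ge F_j(x)+5$.

(b) We choose infinite sets $T_j\subseteq\{t<0:\ t\equiv3kj \bmod 3k(k+1)\}$ for $0\le j\le k$. Let $T_0$ be its whole residue class. Given $T_{j-1}$, choose $T_j=\{t_1>t_2>\cdots\}$ so that each interval $(t_{i+1},t_i)$ contains at least $|t_i|$ points of $T_{j-1}$.

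Put $b(t)=b(t-j)=1$ for all $j$ and all $t\in T_j$, and $b=0$ elsewhere. Ones that come from different points of $\bigcup_jT_j$ are at least $2k$ apart. So for $j\ge1$ the $j$-marks are exactly $T_j$, and the $0$-marks include $T_0$. Let $t<0$, and let $t_i$ be the last $j$-mark at or before $t$. Then $t-t_i<|t_i|$, while $(t_{i+1},t_i)$ contains at least $|t_i|$ $(j-1)$-marks. Thus $t$ is clean.
\end{proof}

\subsection{A contractive realization}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
We build a cascade in layers, with $u$ as layer $0$. A cell may read the previous layer, itself, earlier cells of its own layer, and $\theta$. For a cell $x$ in layer $l$, call $t\mapsto x(t+l)$ its \emph{signal}. A signal at time $t$ is then computed from signals of the previous layer at time $t$ and signals of its own layer at time $t-1$. A signal that is needed later is copied through each intermediate layer. Constants in $O(\cdot)$ depend only on $D$, and $a_i=0$ in \eqref{eq:cascade} except in Steps 3 and 5.

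\emph{Step 1: reading the levels.}
Fix a nonzero $a\in U$. Let $\chi$ be the interpolating polynomial that equals $1$ at $a$ and $0$ at the other points of $U\cup\{0\}$. Let $\psi(u)=\prod_{a'\in U\cup\{0\}}(u-a')$. Both polynomials vanish at $0$ and have degree less than $k^{D+1}$, and $\chi(U)=\{0,1\}$. We compute $b(t)=\chi(u(t))$ and $\psi(u(t))$ with $O(k)$ cells.

First compute $u,u^k,\dots,u^{k^D}$ by repeated squaring and multiplication, in $O(\log k)$ layers of bounded width. Next compute the powers $1,\dots,k$ of these $D+1$ signals in parallel, doubling the range of exponents in each layer. The widths grow geometrically, so this takes $O(k)$ cells. Now write
\[
\chi(u)=\sum_{i=0}^{k-1}u^{ik^D}\chi_i(u),\qquad \deg\chi_i<k^D.
\]
Expanding exponents in base $k$ shows that each $\chi_i(u)$ is a polynomial of degree at most $D$ in the available powers. One layer of width $O(k)$ stores the values $\chi_i(u)-\chi_i(0)$ and copies the powers $u^{ik^D}$, $i\ge1$. One quadratic cell then forms $\chi(u)$, and it has no constant term because $\chi(0)=0$. We treat $\psi$ in the same way.

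\emph{Step 2: marks.}
A shift register supplies $b(t),\dots,b(t-k)$. Two more layers supply
\[
m_j(t)=b(t)b(t-j)\quad(0\le j\le k),\qquad m_j'(t)=(1-m_j(t))\,m_{j-1}(t)\quad(1\le j\le k).
\]

\emph{Step 3: counters.}
For $1\le j\le k$ we use four cells:
\begin{align*}
p_j(t)&=\lambda\big(1-m_j(t)+m'_j(t)\big)p_j(t-1)+m_j(t),\\
q_j(t)&=\lambda\big(1-m_j(t)\big)q_j(t-1)+m_j(t),\\
P_j(t)&=\lambda\big(1-m_j(t)\big)P_j(t-1)+m_j(t)\,p_j(t-1),\\
Q_j(t)&=2\lambda\big(1-m_j(t)\big)Q_j(t-1)+m_j(t)\,q_j(t-1).
\end{align*}
The radii of the earlier layers are already fixed, so we can choose $\lambda>0$ small enough that $|a_i|\le1/4$ for these cells. Put $d_j=P_j-Q_j$.

Consider the steady state for a $U$-valued input, so that $m_j$ is the indicator of the $j$-marks of $b$. If there are fewer than two $j$-marks at times $\le t$, then $P_j(t)=Q_j(t)=0$. Otherwise let $t''<t'$ be the last two, and let $\ell$ be the number of $(j-1)$-marks strictly between them. Then $p_j(t'')=q_j(t'')=1$, and therefore
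\[
q_j(t'-1)=\lambda^{t'-t''-1},\qquad p_j(t'-1)=2^\ell\lambda^{t'-t''-1},\qquad
d_j(t)=\lambda^{t-t''-1}\big(2^\ell-2^{t-t'}\big).
\]
Hence $\prod_jd_j(t)\ne0$ if and only if $t$ is clean.

\emph{Step 4: the test.}
A binary tree of products, followed by three layers, computes
\[
\Pi(t)=\theta^2\prod_{j=1}^kd_j(t)^2,\qquad \beta(t)=\Pi(t)m_k(t).
\]
Only $m_k$ and $\psi(u)$ are copied alongside the tree, so this takes $O(k)$ cells.

\emph{Step 5: the output.}
Let $r=k+5$ and $z_0\equiv1$. Add the cells
\[
z_i(t)=\gamma\Pi(t)z_i(t-1)+\gamma\beta(t)z_{i-1}(t-1),\qquad i=1,\dots,r,
\]
with $\gamma>0$ small enough that $|a_i|\le1/4$. The last cell has signal $\theta\,(z_r(t)+\psi(u(t)))$.

The cascade has $n=O(k)$ cells, and Lemma~\ref{lem:cascade} turns it into a normalized model. Let $l$ be the number of layers. Solving the recursions for the $z_i$ gives
\begin{equation}\label{eq:output}
\eta^{-n}\hat y_\theta(t+l)=\theta\,\psi(u(t))+\theta\sum_{t_1<\dots<t_r\le t}\ \prod_{i=1}^rm_k(t_i)\prod_{t'=t_1}^t\Big(\gamma\theta^2\prod_{j=1}^kd_j(t')^2\Big).
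\end{equation}
The signals $m_k$ and $d_j$ do not depend on $\theta$. The series converges absolutely for $|\theta|\le1$, because each bracket is at most $1/4$ in modulus.

\emph{Step 6: the three properties.}
For a $U$-valued input, $\psi(u(t))=0$. Then \eqref{eq:output} is an odd power series in $\theta$ with nonnegative coefficients. A term is nonzero exactly when $t_1,\dots,t_r$ are $k$-marks and $[t_1,t]$ is clean, and its degree is $2(t-t_1)+3$.

By Lemma~\ref{lem:clean}(b) and $\chi(U)=\{0,1\}$, the series is nonzero for some $U$-valued input. For that input it is strictly increasing on $\Theta$, so the model is $U$-identifiable. By Lemma~\ref{lem:clean}(a) with $j=x=k$, every nonzero term has $t-t_1\ge\Ack(k)$. This proves part 1.

The coefficients are nonnegative and the model is normalized, so $|Y_\theta(\bv)|\le|\theta|^KY_1(\bv)\le|\theta|^K$. This is part 2.

Finally, let the input be $v$ at time $-l$ and $0$ elsewhere. Then $b$ is nonzero at most once, so $m_k\equiv0$. By \eqref{eq:output}, $Y_\theta(\bv)=\eta^n\psi(v)\theta$, which gives part 3.
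\end{proof}

\begin{Remark}[Generic levels are needed]
Special sets of exponentially many levels can still be slow. Take the values of a sampled sinusoid, $U=\{\sin(\pi i/2^{k+1}):i\in\mathbb Z\}$. Squaring $u=\sin\varphi$ and then applying $x\mapsto4x(1-x)$ a total of $k$ times gives $\sin^2(2^k\varphi)$, which maps $U$ onto $\{0,1\}$. Use these $k+1$ cells in place of Step 1, with $\psi=0$. The result is a $U$-identifiable quadratic model of order $O(k)$ with index at least $\Ack(k)$. So the condition $|U|>D^{2n+1}$ in Theorem~\ref{thm:main} cannot be made subexponential.
\end{Remark}

\section{Conclusions}

For stable polynomial systems, identifiability and persistence of excitation always turn a prediction bound into a polynomial rate for the parameter. With few input levels, however, the exponent has no primitive recursive bound in the order, even for quadratic systems with one parameter. The order $n^{D+1}$ for the number of levels is necessary to avoid this, and is sufficient for almost every choice of levels.

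The lower bounds apply to any setting that contains ours, including that of \cite{PLLD}. The upper bounds are proved only for output-error models with a scalar input and a scalar parameter. Vector parameters and the threshold for equally spaced levels remain open.

\appendix
\section{Technical appendix}

\begin{proof}[Proof of Lemma~\ref{lem:analytic}]
Fix $\tau'\in(\tau,1)$. Let $\mathbb S_r$ be the closed $r$-neighborhood of $\mathbb S$ in $\CC^n$, which is convex. For small $r>0$ we have $\|\partial_sf\|\le\tau'$ whenever $s\in\mathbb S_r$, $u\in[-1,1]$ and $\dist(\theta,\Theta)\le r$. Let $L$ bound $\|\partial_\theta f\|$ on this set. For $\theta\in\mathcal O$ and small enough $\epsilon\le r$,
\[
\dist(f(s,u,\theta),\mathbb S)\le\tau'r+L\epsilon\le r.
\]
So $f(\cdot,u,\theta)$ is a $\tau'$-contraction of $\mathbb S_r$. The state at time $0$ of the trajectory started from $0$ at time $-j$ is a polynomial in $\theta$. It converges uniformly on $\mathcal O$ as $j\to\infty$, so its limit is holomorphic. The two bounds follow from the contraction property, since $g$ is bounded and Lipschitz on bounded sets.
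\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cascade}]
The box $\prod_i[-R_i,R_i]$ is invariant. Its image $\mathbb S$ lies in the unit ball for small $\eta$. In the new coordinates $\partial_sf$ is lower triangular, with diagonal entries $a_i$ and entries $O(\eta^{i-j})$ below the diagonal. Also $\partial_{(u,\theta)}f=O(\eta)$. Since $|a_i|\le1/4$, the required norm bounds hold for small $\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:twopoint}]
This is Le Cam's argument. Let $\varrho$ be the noise density. Its square root is absolutely continuous on $\R$, and $\int((\sqrt\varrho)')^2=\pi^2/4$. Hence
\[
\int\sqrt{\varrho(x)\varrho(x-h)}\,dx\ge1-\pi^2h^2/8\ge1-2h^2.
\]
Condition on the inputs before time $0$ and on the randomization. The outputs then have density $\prod_t\varrho(y(t)-\hat y_\theta(t))$, where $\hat y_\theta(t)$ is a function of $y(0),\dots,y(t-1)$. Integrating from the last output to the first shows that the two laws have Hellinger affinity at least $(1-1/(20N))^N\ge0.95$. Their total variation distance is therefore at most $\sqrt{1-0.95^2}<1/3$.

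The events $\{|\tilde\theta_N-\theta_i|<|\theta_1-\theta_0|/2\}$, $i=0,1$, are disjoint. Their probabilities under the respective parameters thus sum to at most $4/3$, so one of them is at most $2/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
For $U$-valued $\bv$, the function
\[
\phi_\theta(\bv)=\frac{Y_\theta(\bv)-Y_{\theta_0}(\bv)}{(\theta-\theta_0)^K}
\]
is holomorphic on $\mathcal O$. By the maximum principle on $|\theta-\theta_0|\le\epsilon/2$, it obeys both bounds of Lemma~\ref{lem:analytic} with a larger $B$. By Cauchy's estimate, so does $\partial_\theta\phi_\theta$ on $\Theta$. Write $\phi_\theta(t)$ for its value on the input up to time $t$.

\emph{Part 1.} For each $\theta\in\Theta$, the continuous function $\phi_\theta$ is nonzero on some $U$-valued past. This follows from identifiability if $\theta\ne\theta_0$, and from the definition of $K$ if $\theta=\theta_0$. The law of the input has full support on the $U$-valued pasts, so $\E\phi_\theta(t)^2>0$. By continuity, $c_0:=\min_{\theta\in\Theta}\E\phi_\theta(t)^2>0$. For $\theta_*=\theta_0$ the claim follows from
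\[
\mathcal L(\theta)-\mathcal L(\theta_*)=(\theta-\theta_*)^{2K}\,\E\phi_\theta(t)^2.
\]

\emph{Part 2.} Let $\xi_\theta$ be either of the centered averages
\[
\frac1N\sum_{t=0}^{N-1}e(t)\phi_\theta(t),\qquad \frac1N\sum_{t=0}^{N-1}\big(\phi_\theta(t)^2-\E\phi_\theta(t)^2\big).
\]
It is a function of $N+1$ independent blocks: the past before time $0$, and the pairs $(u(t),e(t))$. Changing one block changes $\xi_\theta$ and $\partial_\theta\xi_\theta$ by at most $C/N$, uniformly on $\Theta$. Both are centered, so by the Efron--Stein inequality their second moments are at most $C/N$. Hence
\[
\E\sup_\Theta|\xi_\theta|\le\E|\xi_0|+\int_\Theta\E|\partial_\theta\xi_\theta|\,d\theta\le C/\sqrt N.
\]
By McDiarmid's inequality, with probability at least $1-\delta$ both suprema are at most $\omega=C\sqrt{\ln(2/\delta)/N}$.

We have $|\hat y_\theta(t\mid0)-\hat y_\theta(t)|\le C\tau^t$, so using steady-state predictions changes $\hat{\mathcal L}_N$ by at most $C/N$. Also $|y(t)-\hat y_{\theta_0}(t)-e(t)|\le C|\theta_*-\theta_0|^K\le C/\sqrt N$. Put $x=|\hat\theta_N-\theta_0|^K$. Expanding $\hat{\mathcal L}_N(\hat\theta_N)\le\hat{\mathcal L}_N(\theta_0)$ gives
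\[
(c_0-\omega)x^2\le C\omega x+C/N.
\]
If $\omega\le c_0/2$, this yields $x\le C\omega$. Otherwise $x\le2^K\le C\omega$ holds trivially. The triangle inequality finishes the proof.

\emph{Part 3.} Apply Lemma~\ref{lem:twopoint} to $\theta_0$ and a point $\theta_1\in\Theta$ at distance $2cN^{-1/(2K)}$ from it, where $2c\le1$ and $(2c)^K\sup|\phi|\le40^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Lower bounds.}
Part 2 follows from Theorem~\ref{thm:slow} with $k=\lfloor n/C_D\rfloor$ and $c=\frac12(2C_D)^{-D-1}$. For the lower bound in part 1, apply Lemma~\ref{lem:cascade} to $x_1(t+1)=\theta u(t)$ and $x_i(t+1)=x_{i-1}(t)^D$. Take the output $s_n$ or $\theta s_n$, whichever contains an odd power of $\theta$. This model is $U$-identifiable, and its index at $0$ is at least $D^{n-1}$.

\emph{Setup for the upper bounds.}
We use two forms of B\'ezout's inequality.
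\begin{itemize}
\item[(B1)] An isolated common zero of $m$ polynomials on $\CC^m$ has multiplicity at most the product of their degrees \cite[Chapter 12]{Fulton}.
\item[(B2)] The common zero set in $\CC^m$ of any family of polynomials of degree at most $d$ has at most $d^m$ irreducible components \cite{HS}.
\end{itemize}
Fix a $U$-identifiable model with index $K$ at $\theta_0$. By adding zero states we may assume that its order is $n$. Fix $a\in U$, and let $\sigma(\theta)$ be the steady state for the constant input $a$.

For a word $w\in\CC^{j+1}$, let $G_w(s,\theta)$ be the output at time $j$ from initial state $s$ under the inputs $w$. It is a polynomial of degree at most $D^{j+1}$ in $(s,\theta,w)$. Put
\[
\Delta_w(\theta)=G_w(\sigma(\theta),\theta)-G_w(\sigma(\theta_0),\theta_0).
\]
For $w\in U^{j+1}$, this is $Y_\theta-Y_{\theta_0}$ on the past $(\dots,a,a,w)$. We claim that
\begin{equation}\label{eq:bezout}
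w\in U^{j+1}\ \text{ and }\ \Delta_w\not\equiv0\quad\Longrightarrow\quad K\le D^{n+j+1}.
\end{equation}
Indeed, $I-\partial_sf$ is invertible at $(\sigma(\theta_0),a,\theta_0)$. So near $(\sigma(\theta_0),\theta_0)$, the equations $f(s,a,\theta)=s$ cut out the smooth curve $s=\sigma(\theta)$ transversally. Adding the equation $G_w(s,\theta)=G_w(\sigma(\theta_0),\theta_0)$ gives an isolated zero of multiplicity $\operatorname{ord}_{\theta_0}\Delta_w\ge K$. Now (B1) gives \eqref{eq:bezout}.

It remains to find a short word. Fix $\theta_1\in\Theta\setminus\{\theta_0\}$. On $\CC^{2n}$ define
\[
\Phi_v(s,s')=\big(f(s,v,\theta_1),f(s',v,\theta_0)\big),\qquad H_w(s,s')=G_w(s,\theta_1)-G_w(s',\theta_0).
\]
The point $\zeta=(\sigma(\theta_1),\sigma(\theta_0))$ satisfies $\Phi_a(\zeta)=\zeta$ and $H_w(\zeta)=\Delta_w(\theta_1)$. By identifiability and fading memory,
\begin{equation}\label{eq:someword}
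H_w(\zeta)\ne0\quad\text{for some finite $U$-valued word }w.
\end{equation}

\emph{Part 3.}
Let $V_j$ be the Zariski closure of $\{\Phi_{v_j}\circ\cdots\circ\Phi_{v_1}(\zeta):v_i\in\CC\}$. It is irreducible, being the closure of a polynomial image of $\CC^j$. Taking $v_1=a$ shows that $V_j\subseteq V_{j+1}$, and clearly $\Phi_v(V_j)\subseteq V_{j+1}$. A strict inclusion raises the dimension, so $V_j=V_{j+1}$ for some $j\le2n$. This variety is invariant under every $\Phi_v$. Thus $V_{2n}$ contains all points reachable from $\zeta$.

Suppose that $H_w(\zeta)=0$ for all $w\in\CC^{2n+1}$. Then $H_v$ vanishes on $V_{2n}$ for every single letter $v$, which contradicts \eqref{eq:someword}. As $\mathcal O$ is connected, it follows that some Taylor coefficient $T(w)$ of $\Delta_w$ at $\theta_0$ is a nonzero polynomial in $w\in\CC^{2n+1}$. Its degree is at most $D^{2n+1}$. By \eqref{eq:bezout}, it suffices to find $w\in U^{2n+1}$ with $T(w)\ne0$. Such a word exists if $|U|>D^{2n+1}$.

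For the other case, let $\mathbb F$ be the field generated over $\mathbb Q$ by $a$, $\theta_0$, the $n$ entries of $\sigma(\theta_0)$, and the $(n+1)\binom{n+D+2}{D}$ coefficients of $f$ and $g$. Implicit differentiation shows that the Taylor coefficients of $\sigma$ at $\theta_0$ lie in $\mathbb F$. Hence so do the coefficients of $T$. The transcendence degree of $\mathbb F$ is at most $\Lambda_n-(2n+1)$. Therefore $U$ contains $2n+1$ numbers that are algebraically independent over $\mathbb F$, and $T$ is nonzero on the word they form.

\emph{Upper bound in part 1.}
Let $Z_j\subseteq\CC^{2n}$ be the common zero set of the $H_w$ over all $U$-valued words of length at most $j+1$. Then
\[
Z_{j+1}=Z_0\cap\bigcap_{v\in U}\Phi_v^{-1}(Z_j).
\]
So the chain decreases strictly up to some index $J$, which is finite by the Hilbert basis theorem, and is constant afterwards. By \eqref{eq:someword}, $\zeta\notin Z_J$. Hence \eqref{eq:bezout} gives $K\le D^{n+J+1}$.

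Let $\nu(j)$ list the numbers of irreducible components of $Z_j$ of dimensions $2n,\dots,0$. For $j<J$, let $d$ be the largest dimension of a component of $Z_j$ not contained in $Z_{j+1}$. The two sets have the same components in dimensions above $d$, and $Z_{j+1}$ has fewer in dimension $d$. Thus $\nu(0),\dots,\nu(J)$ is strictly decreasing in lexicographic order. By (B2), the entries of $\nu(j)$ are at most $D^{2n(j+1)}$.

Put $x_0=2Dn+2\ge6$. We prove the following by induction on $i=0,\dots,2n+1$: if $x_0\le x\le x'\le J$ and $\nu(x),\nu(x')$ agree outside their last $i$ entries, then $x'<F_{2i+1}(x)$.

For $i=0$ we have $x'=x$. Now suppose that the two vectors agree outside their last $i+1$ entries. The first of these entries is nonincreasing on $[x,x']$ and is at most $M=D^{2n(x+1)}$. So $[x,x']$ splits into at most $M+1$ intervals, to each of which the hypothesis for $i$ applies. Since $x\ge x_0$,
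\[
x+M+1\le x+2^{(x-2)(x+1)}+1\le2^{x^2}\le F_3(x-1).
\]
Using \eqref{eq:F}, we obtain
\[
x'<F_{2i+1}^{(M+1)}(x)\le F_{2i+2}(x+M+1)\le F_{2i+2}\big(F_{2i+3}(x-1)\big)=F_{2i+3}(x).
\]
This completes the induction.

Taking $i=2n+1$ gives $J<X:=F_{4n+3}(x_0)$, which also holds trivially if $J<x_0$. Therefore
\[
K\le D^{n+X}\le2^{X^2}\le F_3(X)\le F_{4n+3}^{(2)}(x_0)\le F_{4n+4}(x_0+2)\le\Ack(2Dn+4).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:affine}]
We keep the notation of the previous proof. Each $Z_j$ is now an affine subspace or empty. Moreover $Z_0\ne\CC^{2n}$, since otherwise the chain would be constant, contrary to \eqref{eq:someword}. Hence $J\le2n$, and $\Delta_w\not\equiv0$ for some $U$-valued word $w$ of length at most $2n+1$.

The polynomial $G_w$ is affine in $s$, with coefficients of degree at most $D(2n+1)$ in $\theta$. By Cramer's rule, the entries of $\sigma(\theta)$ are ratios of polynomials of degree at most $Dn$, with a common denominator that is nonzero at $\theta_0$. So $\Delta_w$ has a nonzero numerator of degree at most $D(3n+1)$, and this degree bounds $K$.
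\end{proof}

\end{document}
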